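# The width at which a random neural network becomes Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the total variation distance between a random neural network with $p$ outputs, evaluated at $q$ inputs, and its Gaussian limit. For a linear network with hidden widths $d_1,\dots,d_L$, that is, a product of Gaussian matrices, the distance has order $\min\{1,\,pq\sum_\ell 1/d_\ell\}$ for all values of the parameters. This closes the gap left by Li and Woodruff. The same formula holds for tanh-like networks of fixed depth on well-conditioned inputs. Moreover, for $q\ge2$, no activation function, data set or law of the i.i.d. hidden weights brings a network closer to a nondegenerate Gaussian process than a constant times $\min\{1,pq/d_L\}$.

## 1. Introduction

Wide neural networks with random weights are often analyzed by replacing them with Gaussian processes. The limit theorems behind this replacement fix the inputs and the number of outputs, and then send the widths to infinity. In applications, however, the data set is at least as large as the width. One would therefore like to know how wide a network must be for its $p$ outputs at $q$ inputs to be jointly close to Gaussian.

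This question has been open even for linear networks. Li and Woodruff [LW21] proved that a product of boundedly many Gaussian matrices is close to a $p\times q$ Gaussian matrix when every inner dimension is much larger than $pq$. They proved a converse when some inner dimension is much smaller than $\max(p,q)^{1/2}\min(p,q)^{3/2}$. These conditions match only when $p$ and $q$ are comparable. For a scalar output, they leave the critical width anywhere between $\sqrt q$ and $q$.

We close this gap and extend the answer to nonlinear networks. Theorems 3.7–3.10 contain the full statements.

**Theorem 1.1.** *Consider a fully connected network with Gaussian weights, no biases, hidden widths $d_1,\dots,d_L$ and $p$ outputs. Let $D$ be the total variation distance between its values at $q$ inputs and their infinite-width Gaussian limit. Put $s=\sum_{\ell=1}^L1/d_\ell$.*

1. *If the network is linear and the inputs are linearly independent, then*
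$$c\min\{1,pqs\}\le D\le C\min\{1,pqs\}$$
*with absolute constants $c,C>0$.*
2. *If the activation $\sigma$ is tanh-like, $q\ge2$, and the normalized Gram matrix of the inputs has spectrum in $[1/R,R]$, then the same bounds hold with constants depending only on $\sigma,R,L$.*
3. *For any activation and any $q\ge2$ inputs with invertible limiting kernel, $D\ge c\min\{1,pq/d_L\}$ with an absolute constant $c>0$.*

Three comments are in order.

1. Part (1) gives the order of the distance as well as the threshold. It allows any depth and unequal widths.
2. Part (3) needs no moment or regularity assumption. It uses only that the output weights are Gaussian and that the last hidden neurons are conditionally i.i.d. It also has a version with observation noise.
3. For deep nonlinear networks, our upper bound needs the hypotheses of part (2). With one hidden layer we also treat Lipschitz activations such as ReLU, and polynomial activations on arbitrarily ill-conditioned data. We do not identify the best constants.

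Section 2 discusses earlier work. Section 3 proves two general estimates for Gaussian mixtures and applies them to networks. Quoted facts and auxiliary lemmas are in the supplemental material, Section 4.

## 2. Related works

The Gaussian limit was found by Neal [Nea96] for one hidden layer and extended to deep networks in [Lee+18, Mat+18]. Rates of convergence were given in [BT24]. The order $1/\text{width}$ was obtained in [Fav+25] for one input, together with a lower bound, and in [Tre23, CP25] for a fixed finite set of inputs. More recently, [Cel26] gave upper bounds for general weights with explicit dependence on the hyperparameters, and [NO26] studied non-Gaussian corrections. To our knowledge, none of these works gives matching bounds in the numbers of inputs and outputs.

The closest work is [LW21]. A product of two factors is an off-diagonal block of a Wishart matrix, so the asymptotic threshold in that case also falls under the study of bipartite masks in [BBH21]. The analogous threshold for blocks of Haar orthogonal matrices is in [JM19]. In Bayesian learning, the ratio of sample size to width appears in the physics literature [LS21, Pac+23]. Hanin and Zlokapa [HZ23] showed that $qs$ controls the posterior of a linear network with one output.

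Several of our tools have predecessors. Exchangeability of the neurons in a layer was exploited in [Mat+18]. Asao, Sakamoto and Takagi [AST22] applied de Finetti's theorem to the last hidden layer alone and obtained a centered Gaussian mixture, which is normal exactly when its random variance is degenerate. We condition in the same way, and Theorem 3.3 is a quantitative matrix version of that criterion. Its proof quantifies the unbiasedness of the likelihood ratio test for a covariance matrix [SN68]. The scale $q/p$ in that theorem is the squared minimax separation found by Cai and Ma [CM13]. The determinant formula for the $\chi^2$-divergence in Lemma 3.5 is standard in that literature, and our telescoping argument is a form of Lindeberg's method.

## 3. Main result

We write $\langle A,B\rangle=\operatorname{tr}A^\top B$. The Frobenius, operator and largest-entry norms are $\|A\|$, $\|A\|_{\rm op}$ and $\|A\|_{\max}$. We put $a\wedge b=\min\{a,b\}$. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

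### 3.1 A lower bound for Gaussian mixtures

**Definition 3.1.** For a positive semidefinite $q\times q$ matrix $\Sigma$, let $\gamma_\Sigma$ be the law of a $p\times q$ matrix with independent $N(0,\Sigma)$ rows. If $\Sigma$ is random, we write $\mathbb E\gamma_\Sigma$ for the resulting mixture.

We construct one test that rejects every covariance matrix at least as often as it rejects the identity. Its advantage then cannot cancel under mixing.

**Lemma 3.2.** *Let $n\ge 2m-1$, and let $W=G^\top G$ for a standard Gaussian $n\times m$ matrix $G$. There is a $[0,1]$-valued function $F$ of the eigenvalues of an $m\times m$ matrix such that, for every $\Lambda\succeq0$,*
$$\mathbb EF(\Lambda^{1/2}W\Lambda^{1/2})-\mathbb EF(W)\ge c\Big(1\wedge\frac nm\|\Lambda-I\|^2\Big).$$

*Proof.* By orthogonal invariance we may take $\Lambda=\operatorname{diag}(\lambda_j)$. Put $h(x)=\frac n2(x-1-\log x)\in[0,\infty]$, and let $T(S)$ be the sum of $h$ over the eigenvalues of $S/n$.

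The variables $\xi_j=W_{jj}/n$ are i.i.d. with law $\chi_n^2/n$. They are independent of the Gram matrix $W_0$ of the normalized columns of $G$. We have
$$T(\Lambda^{1/2}W\Lambda^{1/2})=Y_\Lambda+Z,\qquad Y_\Lambda=\sum_jh(\lambda_j\xi_j),\qquad Z=-\frac n2\log\det W_0 .$$
By Gram–Schmidt, $\det W_0$ is a product of independent $\mathrm{Beta}(a_j,b_j)$ variables, $2\le j\le m$. Here $a_j=(n-j+1)/2\ge n/4$ and $b_j=(j-1)/2$. The logarithm of the $j$-th factor has variance
$$\sum_{k\ge0}\big[(a_j+k)^{-2}-(a_j+b_j+k)^{-2}\big]\le Cm/n^2.$$
Hence $\operatorname{Var}Z\le Cm^2$.

Let $\theta(x)=1/(1+e^{-x})$, and define
$$F=\theta\big((T-\mathbb EZ)/m\big),\qquad g(y)=\mathbb E\,\theta\big((y+Z-\mathbb EZ)/m\big).$$
Since $\theta'(x)\ge e^{-|x|}/4$, Jensen's inequality gives $g'(y)\ge (c_0/m)e^{-y/m}$ for $y\ge0$, with $c_0>0$ absolute. Thus $g(y)+c_0e^{-y/m}$ is nondecreasing on $[0,\infty]$.

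The density of $\log\xi_j$ at $u$ is proportional to $e^{-h(e^u)}$. Each set $\{u:h(e^u)\le y\}$ is therefore a superlevel set of this density, and is at least as likely as any of its translates. So $h(\lambda_j\xi_j)$ stochastically dominates $h(\xi_j)$. By independence, $Y_\Lambda$ dominates $Y_I$, and consequently
$$\mathbb Eg(Y_\Lambda)-\mathbb Eg(Y_I)\ge c_0\big(\mathbb Ee^{-Y_I/m}-\mathbb Ee^{-Y_\Lambda/m}\big).\tag{1}$$

The digamma bound $\mathbb E\log\xi_j\ge-2/n$ gives $\mathbb Eh(\xi_j)\le1$, so $\mathbb Ee^{-Y_I/m}\ge e^{-1}$. A gamma integral gives
$$\frac{\mathbb Ee^{-h(\lambda\xi_j)/m}}{\mathbb Ee^{-h(\xi_j)/m}}=e^{-\frac n{2m}k(\lambda)},\qquad k(\lambda)=(m+1)\log\frac{m+\lambda}{m+1}-\log\lambda .$$
We have $k(1)=0$ and $k'(\lambda)=\frac{\lambda-1}{\lambda(1+\lambda/m)}$. Therefore $k(\lambda)\ge\frac1{12}\big(1\wedge(\lambda-1)^2\big)$, and the right side of (1) is at least
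$$c\Big(1\wedge\frac nm\sum_j\big(1\wedge(\lambda_j-1)^2\big)\Big).$$
Since $n\ge m$, removing the inner truncation does not change this quantity. ∎

**Theorem 3.3.** *For all $p,q$ and every random $\Sigma\succeq0$,*
$$\mathrm{TV}(\mathbb E\gamma_\Sigma,\gamma_I)\ge c\,\mathbb E\Big[1\wedge\frac pq\|\Sigma-I\|^2\Big].$$

*Proof.* Put $n=\max(p,q)$ and $m=\lceil\min(p,q)/2\rceil$. Write the observed matrix as $X=G\Sigma^{1/2}$, with $G$ standard Gaussian and independent of $\Sigma$. In both cases below, $U$ is a uniformly random $q\times m$ matrix with orthonormal columns, independent of $\Sigma$, and $\Lambda=U^\top\Sigma U$.

If $p\ge q$, draw $U$ independently and apply the test $F$ of Lemma 3.2 to $(XU)^\top XU$. Given $U$ and $\Sigma$, this matrix has the law of $\Lambda^{1/2}W\Lambda^{1/2}$.

If $p<q$, let $X_0,G_0$ be the first $m$ rows of $X,G$, and apply $F$ to $X_0X_0^\top$. The polar decomposition $G_0^\top=UW^{1/2}$ has independent factors. The matrix $X_0X_0^\top=W^{1/2}\Lambda W^{1/2}$ has the same eigenvalues as $\Lambda^{1/2}W\Lambda^{1/2}$.

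In both cases $\Sigma=I$ gives $\Lambda=I$. By Lemma 3.2, the distance is at least $c\,\mathbb E[1\wedge\frac nm\|U^\top(\Sigma-I)U\|^2]$. Now apply Lemma 4.1 conditionally on $\Sigma$, and use $nm\ge pq/2$. ∎

**Corollary 3.4.** *Let $0\prec\Gamma\preceq RI$ with $R\ge1$, and put $D=\mathrm{TV}(\mathbb E\gamma_\Sigma,\gamma_\Gamma)$.*

1. *If $\mathbb P\big((\Sigma_{ab}-\Gamma_{ab})^2\ge\delta s\big)\ge\delta$ for at least half of the $q^2$ pairs $(a,b)$, then $D\ge c\delta^2R^{-2}(1\wedge pqs)$.*
2. *We always have $D\ge c\,\mathbb E[1\wedge(\Sigma_{11}/\Gamma_{11}-1)^2]$.*

*Proof.* For (1), multiply the observation by $\Gamma^{-1/2}$ and apply Theorem 3.3. We have $\|\Gamma^{-1/2}\Sigma\Gamma^{-1/2}-I\|\ge\|\Sigma-\Gamma\|/R$, and by concavity
$$1\wedge\frac pq\|\Sigma-\Gamma\|^2\ge\frac1{q^2}\sum_{a,b}\big(1\wedge pq(\Sigma_{ab}-\Gamma_{ab})^2\big).$$
For (2), apply Theorem 3.3 with $p=q=1$ to the first entry of the observation. ∎

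### 3.2 An upper bound for Gaussian mixtures

For a square-integrable random symmetric matrix $A$ with an independent copy $A'$, put
$$v(A)=\big(\mathbb E\langle A,A'\rangle^2\big)^{1/2}.$$
This is the Hilbert–Schmidt norm of the quadratic form $M\mapsto\mathbb E\langle A,M\rangle^2$. That norm is monotone on positive semidefinite forms and is bounded by the trace. Hence, for a random scalar $|t|\le1$ and a deterministic linear map $\mathcal L$,
$$\begin{gathered}v(tA)\le v(A),\qquad v(A-\mathbb EA)\le v(A)\le\mathbb E\|A\|^2,\\ v(\mathcal LA)\le\|\mathcal L\|^2v(A),\qquad v(A_1+A_2)\le2v(A_1)+2v(A_2).\end{gathered}\tag{2}$$
Here $\|\mathcal L\|$ is the operator norm for the Frobenius norm.

**Lemma 3.5.** *Let $B\succeq\lambda I$ be deterministic, with $0<\lambda\le1$, and suppose $B+A\succeq0$. Then*
$$\mathrm{TV}(\mathbb E\gamma_{B+A},\gamma_B)\le\frac C{\lambda^2}\Big[\sqrt p\,\|\mathbb EA\|+p\,v(A)+p\,\mathbb E\Big(\|A\|-\frac\lambda{3\sqrt p}\Big)_+^2\Big].$$

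*Proof.* Replacing $A$ by $B^{-1/2}AB^{-1/2}$, we may assume $B=I$ and $\lambda=1$. Put $\rho=(2p)^{-1/2}$, and suppose first that $\|A\|\le\rho$. A Gaussian integral gives
$$1+\chi^2(\mathbb E\gamma_{I+A}\,\|\,\gamma_I)=\mathbb E\det(I-AA')^{-p/2}=\mathbb E\exp\Big(\frac p2\sum_{k\ge1}\frac{\operatorname{tr}[(AA')^k]}k\Big).$$
Expand the exponential. The coefficients are nonnegative, and the series converges absolutely and uniformly because $|\operatorname{tr}[(AA')^k]|\le2^{-k}$.

Consider a product $\prod_j\operatorname{tr}[(AA')^{k_j}]$ with $\sum_jk_j=k$. Each summation index in it occurs once in a factor $A$ and once in a factor $A'$. The product therefore equals $\langle A^{\otimes k},\pi A'^{\otimes k}\rangle$, where $\pi$ permutes the $2k$ tensor indices. By independence and Cauchy–Schwarz, its expectation is at most $\|\mathbb EA^{\otimes k}\|^2=\mathbb E\langle A,A'\rangle^k$. Summing the series again, we obtain
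$$1+\chi^2\le\mathbb E\big(1-\langle A,A'\rangle\big)^{-p/2}\le1+\frac p2\|\mathbb EA\|^2+Cp^2v(A)^2.$$
The last step is Taylor's formula on $|x|\le1/(2p)$. Since $\mathrm{TV}\le\sqrt{\chi^2}$, this proves the bounded case.

In general, apply the bounded case to $\bar A=(1\wedge\rho/\|A\|)A$. By (2), $v(\bar A)\le v(A)$. The truncation adds at most
$$\mathbb P(\|A\|>\rho)+C\sqrt p\,\mathbb E(\|A\|-\rho)_+\le Cp\,\mathbb E(\|A\|-\rho/2)_+^2 .$$
Here we used $1_{x>\rho}\le4\rho^{-2}(x-\rho/2)_+^2$ and $(x-\rho)_+\le(2\rho)^{-1}(x-\rho/2)_+^2$. Finally, $\rho/2\ge1/(3\sqrt p)$. ∎

We will apply this lemma once for each neuron. Let $H_0,\dots,H_T\succeq0$ be adapted to a filtration $(\mathcal F_t)$, with $H_0$ deterministic, and let $\tau$ be a stopping time. The triangle inequality and convexity give
$$\mathrm{TV}(\mathbb E\gamma_{H_T},\gamma_{H_0})\le\mathbb P(\tau<T)+\sum_{t=1}^T\mathbb E\Big[1_{\tau\ge t}\,\mathrm{TV}\big(\mathbb E[\gamma_{H_t}\mid\mathcal F_{t-1}],\gamma_{H_{t-1}}\big)\Big].\tag{3}$$

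**Proposition 3.6.** *Let $\psi,\psi_1,\dots,\psi_N\in\mathbb R^q$ be i.i.d. with $\mathbb E\psi\psi^\top=I$. Put $S=N^{-1}\sum_i\psi_i\psi_i^\top$, and let $\kappa\ge1$.*

1. *If $\mathbb E\langle\psi,u\rangle^4\le\kappa|u|^4$ for all $u$, then*
$$\mathrm{TV}(\mathbb E\gamma_S,\gamma_I)\le\frac{Cp}N\Big[\kappa q+\mathbb E\Big(|\psi|^2-\frac N{24\sqrt p}\Big)_+^2\Big].$$
2. *If $\operatorname{Var}(\psi^\top M\psi)\le\kappa\|M\|^2$ for all symmetric $M$, then $\mathrm{TV}(\mathbb E\gamma_S,\gamma_I)\le C\kappa pq/N$.*

*Proof.* We may assume $N\ge C_0\kappa pq$ for a large absolute $C_0$, since otherwise the bounds are trivial.

For (1), put
$$H_k=(1-k/N)I+N^{-1}\sum_{i\le k}\psi_i\psi_i^\top,$$
and let $\tau$ be the first $k$ with $H_k\not\succeq I/4$. For $k\le N/2$ we have $H_k\succeq I/2$. For larger $k$, apply Fact A of Section 4 to the first $\lceil N/2\rceil$ vectors. This gives $\mathbb P(\tau<N)\le2e^{-cN/\kappa}\le C\kappa/N$.

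Each increment is independent of the past and has the law of $A=(\psi\psi^\top-I)/N$. It is centered. Since $\mathbb E|\psi|^4\le\kappa q^2$, (2) gives
$$v(A)\le N^{-2}\big(\mathbb E\langle\psi_1,\psi_2\rangle^4\big)^{1/2}\le\kappa q/N^2 .$$
Also $\|A\|\le(|\psi|^2+\sqrt q)/N$ and $\sqrt q/N\le1/(24\sqrt p)$. Apply Lemma 3.5 with $\lambda=1/4$ to each of the $N$ terms in (3).

Under the hypothesis of (2), the hypothesis of (1) holds with $\kappa+1$. Since $N/(24\sqrt p)\ge q$, the tail term is at most $\operatorname{Var}|\psi|^2\le\kappa q$. ∎

### 3.3 The distance between a network and its Gaussian limit

**Settings.** Fix inputs $x_1,\dots,x_q\in\mathbb R^{d_0}$ and put $d_{L+1}=p$. Let $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$ be independent standard Gaussian matrices. The network is
$$h_0(x)=x,\qquad h_\ell(x)=\sigma\big(W_\ell h_{\ell-1}(x)/\sqrt{d_{\ell-1}}\big),\qquad f(x)=W_{L+1}h_L(x)/\sqrt{d_L}.$$
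Put $(\Sigma_\ell)_{ab}=\langle h_\ell(x_a),h_\ell(x_b)\rangle/d_\ell$. The output matrix $(f(x_1),\dots,f(x_q))$ has law $\mathbb E\gamma_{\Sigma_L}$. Given the earlier layers,
$$\Sigma_\ell=\frac1{d_\ell}\sum_{i=1}^{d_\ell}\varphi_{\ell,i}\varphi_{\ell,i}^\top,\qquad \varphi_{\ell,i}\ \text{ i.i.d. copies of }\sigma(z),\quad z\sim N(0,\Sigma_{\ell-1}).\tag{4}$$
Define the kernel map $K(\Sigma)=\mathbb E_{z\sim N(0,\Sigma)}\sigma(z)\sigma(z)^\top$. The infinite-width kernel is the iterate $\Gamma=K^L(\Sigma_0)$. We put
$$D=\mathrm{TV}(\mathbb E\gamma_{\Sigma_L},\gamma_\Gamma),\qquad s=\sum_{\ell=1}^L1/d_\ell .$$

We begin with the lower bound that holds for every network.

**Theorem 3.7 (Universal lower bound).** *Let $\varphi_1,\dots,\varphi_N\in\mathbb R^q$ be conditionally i.i.d. given some $\sigma$-field. Let $\Theta,\Gamma\succeq0$ be any deterministic matrices, and put $\Sigma=\Theta+N^{-1}\sum_i\varphi_i\varphi_i^\top$. If $\Gamma-100\,\Theta$ is positive definite on a subspace of dimension $r\ge2$, then*
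$$\mathrm{TV}(\mathbb E\gamma_\Sigma,\gamma_\Gamma)\ge c\,(1\wedge pr/N).$$

*Proof.* Choose a $q\times r$ matrix $M$ whose columns span the subspace and which satisfies $M^\top\Gamma M=I$. Then $H=I-M^\top\Theta M$ satisfies $\|H-I\|_{\rm op}\le1/100$. Apply Lemma 4.2 conditionally to the vectors $M^\top\varphi_i$. With probability at least $c$,
$$\|M^\top\Sigma M-I\|^2\ge c\,(r\wedge r^2/N).$$
Multiplying the observation by $M$ cannot increase total variation, so Theorem 3.3 in dimension $r$ gives the result. ∎

The case $\Theta=0$ is Theorem 1.1(3). By de Finetti's theorem, the hypothesis holds for the first $N$ terms of any infinite exchangeable sequence of features. The matrix $\Theta$ accounts for a Gaussian output bias and observation noise. For $\Theta=\eta^2I$, one can take $r$ to be the number of eigenvalues of $\Gamma$ above $100\eta^2$.

**Theorem 3.8 (Products of Gaussian matrices).** *If $\sigma(t)=t$ and $\Sigma_0$ is invertible, then for all $L,p,q,d_1,\dots,d_L\ge1$,*
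$$c\,(1\wedge pqs)\le D\le C\,(1\wedge pqs).$$

*Proof.* Multiplying the output by $\Sigma_0^{-1/2}$, we may assume $\Sigma_0=\Gamma=I$.

*Upper bound.* Given the past, $\Sigma_\ell$ has the law of $\Sigma_{\ell-1}^{1/2}S\Sigma_{\ell-1}^{1/2}$. Here $S$ is as in Proposition 3.6, with $N=d_\ell$ and standard Gaussian $\psi$. Part (2) of that proposition applies with $\kappa=2$. Multiplying by $\Sigma_{\ell-1}^{1/2}$ and averaging over the past gives
$$\mathrm{TV}(\mathbb E\gamma_{\Sigma_\ell},\mathbb E\gamma_{\Sigma_{\ell-1}})\le Cpq/d_\ell.$$
Now sum over $\ell$.

*Lower bound for $s\le1$.* Fix $a,b$, possibly equal, and put $P_\ell=(\Sigma_\ell)_{aa}(\Sigma_\ell)_{bb}$. By (4), $(\Sigma_\ell)_{ab}$ is a martingale. Its $\ell$-th increment has conditional variance at least $P_{\ell-1}/d_\ell$ and conditional fourth moment at most $CP_{\ell-1}^2/d_\ell^2$.

The conditional mean of $P_\ell$ is $P_{\ell-1}+2(\Sigma_{\ell-1})_{ab}^2/d_\ell$, so $\mathbb EP_\ell\ge1$. Each diagonal entry of $\Sigma_\ell$ is a product of independent variables $\chi^2_{d_j}/d_j$. By Cauchy–Schwarz,
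$$\mathbb EP_\ell^2\le\prod_j(1+2/d_j)(1+4/d_j)(1+6/d_j)\le e^{12}.$$
Orthogonality of the increments gives $\mathbb E(\Sigma_L-I)_{ab}^2\ge s$. The Burkholder and Minkowski inequalities give $\mathbb E(\Sigma_L-I)_{ab}^4\le Cs^2$. By Paley–Zygmund, Corollary 3.4(1) applies with an absolute $\delta$.

*Lower bound for $s>1$.* Let $\xi\sim\chi_d^2/d$. By Paley–Zygmund, $|\xi-1|\ge d^{-1/2}$ with probability at least $c$. Hence $2-2\mathbb E\sqrt\xi=\mathbb E(\sqrt\xi-1)^2\ge c/d$. It follows that $\mathbb E(\Sigma_L)_{11}^{1/2}\le e^{-cs}\le e^{-c}$, and so $\mathbb E(1-(\Sigma_L)_{11})_+\ge1-e^{-c}$. Corollary 3.4(2) now bounds $D$ below by an absolute constant. ∎

**Theorem 3.9 (One hidden layer).** *Let $L=1$ and $N=d_1$, and suppose that $\Gamma$ is invertible.*

1. *If $\sigma$ is Lipschitz, then $D\le C(1+\kappa_0)pq/N$, where $\kappa_0=\operatorname{Lip}(\sigma)^2\|\Sigma_0\|_{\rm op}/\lambda_{\min}(\Gamma)$.*
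2. *If $\sigma$ is a polynomial of degree $k$, then $D\le C_k\big(p+\sqrt p\,\log^k(2q)\big)q/N$, where $C_k$ depends only on $k$.*

*Proof.* Apply Proposition 3.6 to $\psi=\Gamma^{-1/2}\sigma(\Sigma_0^{1/2}g)$, with $g$ standard Gaussian.

In case (1), $\psi$ is a $\sqrt{\kappa_0}$-Lipschitz function of $g$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}(\psi^\top M\psi)\le4\kappa_0\,\mathbb E|M\psi|^2=4\kappa_0\|M\|^2.$$

In case (2), hypercontractivity gives $\mathbb E\langle\psi,u\rangle^4\le9^k|u|^4$ and $(\mathbb E|\psi|^{2t})^{1/t}\le(2t)^kq$ for $t\ge1$. Take $t=2+\log q$ and $y=e^2(2t)^kq$. Then
$$\mathbb E(|\psi|^2-y)_+^2\le y^{2-t}\,\mathbb E|\psi|^{2t}\le(2t)^{2k}\le C_kq.$$
If $N\ge24\sqrt p\,y$, we conclude that $D\le C_kpq/N$. Otherwise $D\le1\le24\sqrt p\,y/N$. ∎

We call $\sigma$ *tanh-like* if it is odd, nondecreasing, nonconstant and $C^4$, and if it is bounded together with its first four derivatives. Examples are $\tanh$, $\operatorname{erf}$ and $\arctan$. Let $\mathcal S(R)$ be the set of symmetric matrices with spectrum in $[1/R,R]$.

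**Theorem 3.10 (Deep nonlinear networks).** *Let $\sigma$ be tanh-like, $q\ge2$ and $\Sigma_0\in\mathcal S(R)$. Then*
$$c\,(1\wedge pqs)\le D\le C\,(1\wedge pqs),$$
*where $c,C$ depend only on $\sigma,R,L$.*

*Proof.* All constants in this proof may depend on $\sigma,R,L$.

*Step 1: interpolation.* For $0\le k\le d_\ell$, put
$$B_{\ell,k}=\Big(1-\frac k{d_\ell}\Big)K(\Sigma_{\ell-1})+\frac1{d_\ell}\sum_{i\le k}\varphi_{\ell,i}\varphi_{\ell,i}^\top,\qquad H_{\ell,k}=K^{L-\ell}(B_{\ell,k}).$$
Then $H_{1,0}=\Gamma$, $H_{\ell,d_\ell}=H_{\ell+1,0}$ and $H_{L,d_L}=\Sigma_L$.

We claim that there are constants $R_0=R,R_1,\dots,R_L$ and $C_0$ such that, if every $d_\ell\ge C_0q$, then
$$\mathbb P\big(B_{\ell,k}\in\mathcal S(R_\ell)\text{ for all }\ell,k\big)\ge1-Cs.\tag{5}$$
Suppose $\Sigma_{\ell-1}\in\mathcal S(R_{\ell-1})$. By Lemma 4.3(1), $K(\Sigma_{\ell-1})\in\mathcal S(R')$ for a constant $R'$. Conditionally, the vectors $\varphi_{\ell,i}$ are centered with bounded sub-Gaussian norm. Apply Fact B with $t=\varepsilon d_\ell$, where $\varepsilon$ and $1/C_0$ are small. Outside an event of probability $2d_\ell e^{-\varepsilon d_\ell}\le C/d_\ell$, we obtain
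$$\|B_{\ell,k}-K(\Sigma_{\ell-1})\|_{\rm op}\le1/(2R')\quad\text{for all }k.$$
This proves (5) by induction, with $R_\ell=2R'$.

*Step 2: upper bound.* We may assume that every $d_\ell\ge C_1pq$, with $C_1$ large. Reveal the neurons one at a time, layer by layer, and stop when a condition in (5) first fails.

Consider a step in layer $\ell$ taken before stopping, condition on the past, and put $N=d_\ell$. The increment of $B_{\ell,k}$ is
$$A=\big(\varphi\varphi^\top-K(\Sigma_{\ell-1})\big)/N.$$
It is centered, and $\|A\|_{\max}\le C/N$. By Lemma 4.3(1), the form $M\mapsto\mathbb E\langle A,M\rangle^2$ has operator norm at most $C/N^2$. It acts on a space of dimension at most $q^2$, so $v(A)\le Cq/N^2$.

By Lemma 4.3(2) and (3), the increment of $H_{\ell,k}$ is $J=\mathcal LA+E$. Here $\mathcal L$ is determined by the past, $\|\mathcal L\|\le C$, and $\|E\|\le q\|E\|_{\max}\le Cq/N^2$. Using (2), we get
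$$\|\mathbb EJ\|\le Cq/N^2,\qquad v(J)\le Cq/N^2,\qquad\|J\|\le Cq/N.$$
By Lemma 4.3(1), the current matrix $H_{\ell,k}$ is at least $\lambda I$ for a constant $\lambda>0$. For large $C_1$ the tail term in Lemma 3.5 vanishes, and the step contributes at most $Cpq/N^2$. By (3) and (5),
$$D\le Cs+\sum_\ell d_\ell\cdot Cpq/d_\ell^2\le Cpqs.$$

*Step 3: lower bound for $s\le s_0$, with $s_0$ a small constant.* We verify the hypothesis of Corollary 3.4(1) for every off-diagonal entry. Such an entry involves only two inputs, so we may take $q=2$.

Put $\Delta_\ell=\Sigma_\ell-K(\Sigma_{\ell-1})$. Its entries are conditionally averages of $d_\ell$ bounded centered i.i.d. variables, so $\mathbb E\|\Delta_\ell\|_{\max}^8\le Cd_\ell^{-4}$. Let $\mathcal L_\ell$ be the linearization of $K^{L-\ell}$ at $K(\Sigma_{\ell-1})$. By Lemma 4.3(2),
$$(\Sigma_L-\Gamma)_{12}=\sum_\ell(M_\ell+E_\ell),\qquad M_\ell=(\mathcal L_\ell\Delta_\ell)_{12}.$$
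The $M_\ell$ are martingale differences with $\mathbb EM_\ell^4\le Cd_\ell^{-2}$, and $\mathbb EE_\ell^4\le Cd_\ell^{-4}$.

By (5), $\Sigma_{\ell-1}\in\mathcal S(R_{\ell-1})$ with probability at least $1/2$. Lemma 4.3(4) then gives $\mathbb EM_\ell^2\ge c/d_\ell$. Hence $(\Sigma_L-\Gamma)_{12}$ has $L^2$ norm at least $c\sqrt s-Cs$ and $L^4$ norm at most $C\sqrt s$. For small $s_0$, Paley–Zygmund and Corollary 3.4(1) give $D\ge c(1\wedge pqs)$.

*Step 4: lower bound for $s>s_0$.* Some layer has $d_\ell<L/s_0$. Its preactivations at $x_1$ are conditionally independent centered Gaussians of bounded variance. For any $\varepsilon>0$, they all lie in $[-\varepsilon,\varepsilon]$ with probability at least $c(\varepsilon)>0$.

Since $|\sigma(t)|\le C|t|$, the conditional mean of $(\Sigma_L)_{11}$ on this event is at most $C\varepsilon^2$. As $\Gamma_{11}\ge c$, we can choose a constant $\varepsilon$ with $C\varepsilon^2\le\Gamma_{11}/4$. By Markov's inequality, $(\Sigma_L)_{11}\le\Gamma_{11}/2$ with probability at least $c$. Corollary 3.4(2) gives $D\ge c$. ∎

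**Remark 3.11.** Use the network and its Gaussian limit as priors for the outputs at $q$ training and test points, with a common likelihood. The two joint laws of outputs and labels are at distance $D$. The total variation distance between the posteriors is therefore at most $2D$ on average under either model. In the settings of Theorems 3.8 and 3.10, the condition $pqs\to0$ thus justifies the Gaussian process replacement in this average sense.

### 3.4 Simple verification

Two examples show that the hypotheses of Theorem 3.7 are needed.

- With one nonzero input and the sign activation, $\Sigma_L=1$ almost surely. The output is exactly Gaussian at every width, so $r\ge2$ cannot be dropped.
- Let $N\ge q$, and let the $\varphi_i$ be the rows of $\sqrt N\,U$, where $U$ is a uniformly random $N\times q$ matrix with orthonormal columns. These rows are exchangeable, but $N^{-1}\sum_i\varphi_i\varphi_i^\top=I$, and the output is again exactly Gaussian. Finite exchangeability therefore cannot replace conditional independence.

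## 4. Supplemental Material

### 4.1 Quoted facts

We use the Paley–Zygmund inequality in the form $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$ for $Z\ge0$. Gaussian hypercontractivity states that a polynomial $Q$ of degree at most $k$ in Gaussian variables satisfies $\|Q\|_{L^t}\le(t-1)^{k/2}\|Q\|_{L^2}$ for $t\ge2$. We also need two results on sample covariances.

**Fact A** [Oli16]. Let $\psi_1,\dots,\psi_n\in\mathbb R^q$ be i.i.d. with $\mathbb E\psi\psi^\top=I$ and $\mathbb E\langle\psi,u\rangle^4\le\kappa|u|^4$ for all $u$. If $n\ge C\kappa(q+t)$, then $n^{-1}\sum_i\psi_i\psi_i^\top\succeq I/2$ with probability at least $1-2e^{-t}$.

**Fact B** [Ver18, Theorem 4.6.1, after whitening]. Let $\varphi_1,\dots,\varphi_k\in\mathbb R^q$ be i.i.d. and centered, with covariance $V\in\mathcal S(R)$ and sub-Gaussian norm at most $R$. With probability at least $1-2e^{-t}$,
$$\Big\|\sum_{i\le k}(\varphi_i\varphi_i^\top-V)\Big\|_{\rm op}\le C_R\big(\sqrt{k(q+t)}+q+t\big).$$

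### 4.2 Two anti-concentration lemmas

**Lemma 4.1.** *Let $\Delta$ be a symmetric $q\times q$ matrix, and let $U$ be a uniformly random $q\times m$ matrix with orthonormal columns. With probability at least $c$, we have $\|U^\top\Delta U\|^2\ge c(m/q)^2\|\Delta\|^2$.*

*Proof.* Realize $U$ as the polar factor of a standard Gaussian $q\times m$ matrix $G$. Then
$$Q:=\|G^\top\Delta G\|^2\le\|G\|_{\rm op}^4\|U^\top\Delta U\|^2.$$
Each entry of $G^\top\Delta G$ is a quadratic polynomial with second moment at least $\|\Delta\|^2$. Hence $\mathbb EQ\ge m^2\|\Delta\|^2$. Hypercontractivity and Minkowski's inequality give $\mathbb EQ^2\le81(\mathbb EQ)^2$, so $Q\ge m^2\|\Delta\|^2/2$ with probability at least $1/324$. Since $\mathbb E\|G\|_{\rm op}\le2\sqrt q$, we also have $\|G\|_{\rm op}\le C\sqrt q$ outside an event of probability $1/648$. ∎

**Lemma 4.2.** *Let $q\ge2$, and let $\psi_1,\dots,\psi_N\in\mathbb R^q$ be i.i.d. with any law. Put $S=N^{-1}\sum_i\psi_i\psi_i^\top$. If $H$ is deterministic and $\|H-I\|_{\rm op}\le1/100$, then*
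$$\mathbb P\big(\|S-H\|^2\ge c(q\wedge q^2/N)\big)\ge c.$$

*Proof.* If $\mathbb P(\|S-H\|>\sqrt q/25)\ge1/2$, we are done, so assume the contrary. Let $S'$ be built from an independent sample $(\psi_i')$. The event
$$\Omega_0=\big\{\|S-I\|\le\sqrt q/20,\ \|S'-I\|\le\sqrt q/20\big\}$$
has probability at least $1/4$. Put $A_i=\psi_i\psi_i^\top-\psi_i'\psi_i'^\top$ and
$$V=\sum_i\|A_i\|^2=\sum_i|\psi_i|^4+\sum_i|\psi_i'|^4-2\sum_i\langle\psi_i,\psi_i'\rangle^2 .$$
On $\Omega_0$ we have $\sum_i|\psi_i|^4\ge N(\operatorname{tr}S)^2\ge0.95^2Nq^2$, and likewise for the second sample.

Reorder the second sample by an independent uniform permutation. This changes neither the joint law nor $\Omega_0$. On $\Omega_0$, the mean of $\sum_i\langle\psi_i,\psi'_i\rangle^2$ over the permutation is
$$N\langle S,S'\rangle\le1.05^2Nq\le1.05^2Nq^2/2.$$
By Markov's inequality, the sum is at most $3/2$ times this bound with conditional probability at least $1/3$. Since $2\cdot0.95^2-\frac32\cdot1.05^2>1/7$, we obtain $\mathbb P(V\ge Nq^2/7)\ge1/12$.

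The $A_i$ are independent and symmetrically distributed. So $N(S-S')$ has the law of $\sum_i\epsilon_iA_i$ with independent random signs $\epsilon_i$. Given the $A_i$, the squared norm of this sum has mean $V$ and second moment at most $3V^2$. Paley–Zygmund gives
$$\mathbb P\big(\|S-S'\|^2\ge q^2/(14N)\big)\ge1/144.$$
By the triangle inequality, $\mathbb P\big(\|S-H\|^2\ge q^2/(56N)\big)\ge1/288$. ∎

### 4.3 The kernel map

Let $\sigma$ be tanh-like. For $\Sigma\succeq0$ and $z\sim N(0,\Sigma)$, put $\varphi=\sigma(z)$ and
$$(\mathcal D_\Sigma A)_{ab}=A_{ab}\,\mathbb E\sigma'(z_a)\sigma'(z_b)+\tfrac12A_{aa}u_{ab}+\tfrac12A_{bb}u_{ba},\qquad u_{ab}=\mathbb E\sigma''(z_a)\sigma(z_b).$$
The *linearization* of $K^j$ at $\Sigma$ is $\mathcal L_\Sigma^j=\mathcal D_{K^{j-1}(\Sigma)}\cdots\mathcal D_\Sigma$, with $\mathcal L^0_\Sigma$ the identity.

**Lemma 4.3.** *The following hold with constants depending only on $\sigma,R,j$.*

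1. *If $\Sigma\in\mathcal S(R)$, then $K(\Sigma)\in\mathcal S(C)$, and $\varphi$ is centered with sub-Gaussian norm at most $C$. Moreover $\operatorname{Var}(\varphi^\top M\varphi)\le C\|M\|^2$ for symmetric $M$.*
2. *If $\Sigma\succeq0$ and $\Sigma+A\succeq0$, then $\|\mathcal L^j_\Sigma A\|_{\max}\le C\|A\|_{\max}$ and*
$$\|K^j(\Sigma+A)-K^j(\Sigma)-\mathcal L_\Sigma^jA\|_{\max}\le C\|A\|_{\max}^2.$$
3. *If $\Sigma\in\mathcal S(R)$, then $\|\mathcal L_\Sigma^j\|\le C$.*
4. *If $q=2$ and $\Sigma\in\mathcal S(R)$, then $\operatorname{Var}\big[(\mathcal L^j_{K(\Sigma)}(\varphi\varphi^\top))_{12}\big]\ge c$.*

*Proof.* (1) The vector $\varphi$ is centered because $\sigma$ is odd. It is a $C$-Lipschitz function of a standard Gaussian vector, so Gaussian concentration bounds its sub-Gaussian norm. The Poincaré inequality gives $K(\Sigma)\preceq CI$ and
$$\operatorname{Var}(\varphi^\top M\varphi)\le C\,\mathbb E|M\varphi|^2\le C\|M\|^2.$$
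Let $P=\operatorname{diag}(\mathbb E\sigma'(z_a))$. By Gaussian integration by parts, $\varphi-Pz$ is uncorrelated with $z$, so $K(\Sigma)\succeq P\Sigma P$. Fix $T$ with $\sigma(T)>0$. The density of $z_a$ is bounded below on $[-T,T]$, so $P\succeq cI$.

(2) For $z_t\sim N(0,\Sigma+tA)$, the Gaussian interpolation formula reads
$$\frac d{dt}\mathbb EF(z_t)=\frac12\sum_{a,b}A_{ab}\,\mathbb E\,\partial_a\partial_bF(z_t).$$
Apply it once and twice to $F(z)=\sigma(z_a)\sigma(z_b)$, which depends on at most two coordinates. The first derivative is at most $C\|A\|_{\max}$ in modulus and equals $(\mathcal D_\Sigma A)_{ab}$ at $t=0$. The second derivative is at most $C\|A\|_{\max}^2$ in modulus. This proves the case $j=1$ and shows that $K$ is Lipschitz for $\|\cdot\|_{\max}$. The general case follows by induction.

(3) By Cauchy–Schwarz,
$$\sum_bu_{ab}^2=\sup_{|w|=1}\big(\mathbb E\,\sigma''(z_a)\langle w,\varphi\rangle\big)^2\le C\|K(\Sigma)\|_{\rm op}\le C.$$
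Hence $\|\mathcal D_\Sigma A\|\le C\|A\|$. Iterate this bound using (1).

(4) The diagonal entries of $\mathcal D_\Sigma A$ depend only on the diagonal entries of $A$. So the variable in question is
$$\alpha\,\sigma(z_1)\sigma(z_2)+\beta\,\sigma(z_1)^2+\beta'\sigma(z_2)^2,$$
where $\alpha$ is the product of the values of $\mathbb E\sigma'(z_1)\sigma'(z_2)$ under the covariances $K(\Sigma),\dots,K^j(\Sigma)$.

By (1), all these Gaussian densities, and that of $z$, are bounded below on $[-T,T]^2$. In particular $\alpha\ge c$. The first term above is odd in $z_1$, while the other two terms and all constants are even in $z_1$. The variance is therefore at least
$$c\,\alpha^2\int_{[-T,T]^2}\sigma(z_1)^2\sigma(z_2)^2\,dz\ge c.\qquad∎$$
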